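\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vm}{V^{\mathrm{mult}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Disturbance Attenuation Regulator: Exact Stage Bound Solution and Its Computational Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper solves the finite horizon stage bound disturbance attenuation regulator (StDAR), the linear quadratic minmax game in which each disturbance lies in a Euclidean ball. A two-stage example shows that the convex multiplier program of Mannini and Rawlings can exceed the optimal cost. We replace it by a maximization over finite scenario trees that is exact at every initial state and needs no stabilizability or range condition. If the horizon $N$ and any one of the state, control, and disturbance dimensions are fixed, cost and feedback are obtained to relative accuracy $\eps$ in time polynomial in the size of the data and $\log(1/\eps)$. In general the work is cubic in the dimensions, with a factor $\exp((N/\eps)^{O(N)})$. For stabilizable systems with positive definite weights it is also linear in $N$, with a factor doubly exponential in a power of $\kappa/\eps$, where $\kappa$ is a condition number.

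Lower bounds accompany these results. High accuracy is PSPACE-hard for unbounded horizons, even with one disturbance and two controls. With unbounded dimensions, inverse polynomial accuracy is NP-hard for each fixed $N\ge14$. Under the exponential time hypothesis, these horizons require a factor $\exp((1/\eps)^{cN})$ with an absolute $c>0$, so the general bound is optimal up to the constant in its top exponent.
\end{abstract}

\section{Introduction}

The disturbance attenuation regulator asks for the feedback law that minimizes the largest quadratic cost a bounded disturbance can inflict on a linear system. In the stage bound version (StDAR), the disturbance at each time is confined to its own Euclidean ball. The controller faces a convex minimization. The disturbance, however, maximizes a convex function, and the value functions are not quadratic.

Witsenhausen \cite{Wit} studied sampled linear minmax control by dynamic programming. Scokaert and Mayne \cite{SM} treated polytopic disturbance sets through the tree of all vertex sequences. Applying their method to a ball requires a number of vertices exponential in the disturbance dimension. Bertsimas, Iancu, and Parrilo proved that affine policies are optimal for scalar problems with linear control costs \cite{BIP1}, and proposed a hierarchy of polynomial policies for more general problems \cite{BIP2}.

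Without a controller, the problem is a quadratic maximization over a product of balls. For a product of intervals, Nesterov \cite{Nes} showed that the multiplier relaxation loses at most a factor $\pi/2$, and Bri\"et, Regev, and Saket \cite{BRS} showed that any smaller factor is NP-hard to achieve. A fixed number of quadratic constraints can be handled in polynomial time, by work of Barvinok \cite{Bar}, Grigoriev and Pasechnik \cite{GP}, and Bienstock \cite{Bie}. The degree of that polynomial grows with the number of constraints.

The closest work is that of Mannini and Rawlings \cite{MR}. Their main result, Proposition~7, states that the StDAR is solved at every initial state by a Riccati recursion and a convex program with one multiplier per stage. We show that this statement fails already for two stages. The program is an upper bound, and we prove it exact for plants made of sufficiently many identical axes. The question raised in \cite{MR} therefore needs a new answer: what is the optimal feedback on the whole state space, and when is it tractable?

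We obtain:
\begin{itemize}
\item exact expressions for the optimal cost and control, free of the structural assumptions of \cite{MR};
\item a polynomial time, high accuracy algorithm when the horizon and one of the three dimensions are fixed, together with hardness results when either restriction is removed;
\item feedback within a factor $1+\eps$ of the best causal policy, with work cubic in the dimensions for fixed $N$ and $\eps$, and linear in $N$ for a fixed condition number and $\eps$;
\item lower bounds showing, under the exponential time hypothesis, that the doubly exponential factors in this work are necessary.
\end{itemize}
The constants in the algorithms are very large. They locate the complexity of the problem and are not proposed for practical use.

Several ingredients are borrowed. The optimal control against a known disturbance is classical; see Goel and Hassibi \cite{GH}. Our sampling arguments are forms of Maurey's empirical method \cite{Pis}, and sparse sampled trees appear in Kearns, Mansour, and Ng \cite{KMN}. We also use an energy decrement in the manner of Frieze and Kannan \cite{FK}, the shifting technique of Hochbaum and Maass \cite{HM}, and the idea behind Papadimitriou's games against nature \cite{Pap}.

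Section~\ref{sec:setup} states the problem and Section~\ref{sec:sol} solves it. Section~\ref{sec:ss} passes to the average cost. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:sum} concludes. Supporting results and the longer proofs are in the appendix.

\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and the matrix norm it induces, a prime for transposition, and $|x|_P^2=x'Px$. The range of $M$ is $\mathcal R(M)$, and $\mathbf 1$ is a vector of ones. Constants implied by $O(\cdot)$ are absolute. \emph{Time} means bit operations on rational data. \emph{Operations} means real arithmetic operations, with a symmetric eigendecomposition of order $D$ charged $O(D^3)$.

\section{StDAR Set Up}\label{sec:setup}

The system and the disturbance bounds are
\[
x_{k+1}=Ax_k+Bu_k+Gw_k,\qquad |w_k|^2\le\alpha_k,\qquad k=0,\dots,N-1,
\]
with $x_k\in\R^n$, $u_k\in\R^m$, $w_k\in\R^q$, and $\alpha_k>0$. Put $\bar n=n+m+q$. The sequences $\uu$ and $\ww$ incur the cost
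\[
V(x_0,\uu,\ww)=\sum_{k=0}^{N-1}\ell(x_k,u_k)+|x_N|_{P_f}^2,\qquad \ell(x,u)=|x|_Q^2+|u|_R^2 .
\]
Throughout, $Q\succeq0$, $P_f\succeq0$, and $R\succ0$. The objective in \cite{MR} is $V$ divided by the constant $2\sum_k\alpha_k$. We record the assumptions of that paper under their original numbers, and impose them only where stated.

\begin{assumption}$(A,B)$ is stabilizable and $(A,Q)$ is detectable.\end{assumption}
\begin{assumption}$\mathcal R(G)\subseteq\mathcal R(B)$.\end{assumption}
\begin{assumption}$G'P_fG\ne0$.\end{assumption}
\begin{assumption}$Q\succ0$ and $P_f\succ0$.\end{assumption}

A \emph{policy} chooses $u_k$ as a function of $x_0,w_0,\dots,w_{k-1}$. Let $V^*=V^*(x_0)$ be the least worst-case cost of any policy. A policy is \emph{$\eps$-optimal} if its worst-case cost is at most $(1+\eps)V^*$. A number in $[V^*/(1+\eps),V^*]$ is an \emph{$\eps$-estimate}.

\subsection{Dynamic Programming}

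Starting from $V_N(x)=|x|^2_{P_f}$, define
\[
\mathcal V_k(x,u)=\ell(x,u)+\max_{|w|^2\le\alpha_k}V_{k+1}(Ax+Bu+Gw),\qquad V_k(x)=\min_u\mathcal V_k(x,u).
\]
By induction these functions are finite and convex. Hence the maximum is attained on the sphere, and $R\succ0$ gives a unique minimizer $u_k^*(x)$. We have $V^*=V_0(x_0)$, and $\mathcal V_0(x_0,u)$ is the least worst-case cost among policies with $u_0=u$.

\subsection{Multiplier Program}

Under Assumptions 1--4, the recursion of \cite{MR} can be written as $\Pi_N=P_f$ and
\begin{equation}\label{eq:Pi}
|x|^2_{\Pi_k}=\min_u\max_{w\in\R^q}\bigl[\ell(x,u)+|Ax+Bu+Gw|^2_{\Pi_{k+1}}-\lambda_k|w|^2\bigr].
\end{equation}
It is defined on the set $\Lambda$ of multiplier vectors with $\lambda_k\ge|G'\Pi_{k+1}G|$ for all $k$. The multiplier program is
\[
\Vm(x_0)=\min_{\lambda\in\Lambda}\ |x_0|^2_{\Pi_0}+\sum_k\alpha_k\lambda_k .
\]
For $\lambda\in\Lambda$, the minimizing feedback in \eqref{eq:Pi} guarantees
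\begin{equation}\label{eq:diss}
V\le|x_0|^2_{\Pi_0}+\sum_k\lambda_k|w_k|^2\qquad\text{for every }\ww\in\R^{Nq}.
\end{equation}
Thus $V^*\le\Vm$. Propositions 6 and 7 of \cite{MR} assert equality.

\section{StDAR Solution}\label{sec:sol}

\subsection{Two-stage Example}

We use the following inequality twice. If $f$ is the squared norm of an affine map whose linear part has squared norm at most $\Gamma$, and $\varrho>0$, then
\begin{equation}\label{eq:cheap}
f(w)\le\bigl(\sqrt{f(w+u)}+\sqrt\Gamma\,|u|\bigr)^2\le(1+\Gamma/\varrho)\bigl(f(w+u)+\varrho|u|^2\bigr).
\end{equation}

\begin{proposition}[Two-stage gap]\label{prop:gap}
Let $N=2$, $\alpha_0=\alpha_1=1$, $Q=I$, $R=100$, $P_f=4I-\mathbf1\mathbf1'$, and
\[
A=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\qquad B=G=x_0=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
Assumptions 1--4 hold, and $V^*\le14<100/7\le\Vm$.
\end{proposition}

\begin{proof}
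The matrix $A$ is nilpotent, $B=G$, and $P_f\succeq I$, which gives the assumptions. The cost is $V=100|\uu|^2+f(\uu+\ww)$, with the convex function
\[
f(y)=6+5y_0^2+4y_1^2-(1+y_0+y_1)^2 .
\]
Its maximum over $[-1,1]^2$ occurs at a vertex and equals $14$. The control $\uu=0$ therefore gives $V^*\le14$.

By \eqref{eq:cheap} with $\Gamma=5$, every control has $V\ge(20/21)f(\ww)$. Take the two sequences $\ww=\frac12(-1\pm\sqrt3,\,-1\mp\sqrt3)$. Averaged over them, $w_0^2$ and $w_1^2$ equal $1$, and $f$ equals $15$. Averaging \eqref{eq:diss} gives $|x_0|^2_{\Pi_0}+\lambda_0+\lambda_1\ge100/7$ for every $\lambda\in\Lambda$.
\end{proof}

The difficulty is in Step 2a of the proof of \cite[Proposition 6]{MR}. The minimax theorem is applied there to a function $\psi$ that agrees with the cost on the sphere but exceeds it inside the ball. The maximum of $\min_{\lambda_1}\psi$ can lie inside, and the sphere itself is not convex. Symmetry can restore the missing convexity, in the spirit of Beck's quadratic matrix programming \cite{Beck}.

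\begin{proposition}[Identical axes]\label{prop:axes}
Let Assumptions 1--4 hold. Suppose that $A,B,G,Q,R,P_f$ are the Kronecker products with $I_d$ of the data of a system with $n_0$ states and $q_0$ disturbances. If $d\ge n_0+q_0$, then $V^*=\Vm$ for all horizons, stage bounds, and initial states.
\end{proposition}

A point mass in three dimensions, with isotropic weights and a force disturbance, is an example: $n_0=2$, $q_0=1$, and $d=3$. The proof is in Section~\ref{sec:proofs}.

\subsection{Finite Horizon Solution}

The general solution uses the ordinary LQR recursion. Set $P_N=P_f$ and
\begin{align*}
S_k&=R+B'P_{k+1}B, & K_k&=-S_k^{-1}B'P_{k+1}A,\\
A_k&=A+BK_k, & P_k&=Q+K_k'RK_k+A_k'P_{k+1}A_k .
\end{align*}
With empty products equal to $I$, define
\[
F_k\ww=-S_k^{-1}B'\sum_{j=k}^{N-1}A_{k+1}'\cdots A_j'P_{j+1}Gw_j,\qquad J(x_0,\ww)=\min_{\uu}V(x_0,\uu,\ww).
\]
The function $J$ is a positive semidefinite quadratic form in $(x_0,\ww)$.

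A \emph{scenario tree} $\tau$ is a finite rooted tree whose leaves have depth $N$. Each internal node has transition probabilities to its children, and each edge leaving depth $k$ carries a vector $w_k$ with $|w_k|^2\le\alpha_k$. A random path defines a random sequence $\ww$. Let $\E_k$ denote expectation given the node at depth $k$, and put
\begin{align}
\Phi(x_0,\tau)&=\E J(x_0,\ww)+\sum_{k=0}^{N-1}\E\,|F_k(\ww-\E_k\ww)|^2_{S_k},\label{eq:Phi}\\
\hat u(x_0,\tau)&=K_0x_0+F_0\,\E\ww .\label{eq:uhat}
\end{align}
The first term of $\Phi$ is the cost with full knowledge of the disturbance. The others are the costs of predicting it.

\begin{proposition}[Finite horizon StDAR]\label{prop:exact}
The following hold for every $x_0$, without Assumptions 1--4.
\begin{enumerate}
\item The optimal cost is $V^*=\max_\tau\Phi(x_0,\tau)$. Some maximizer has $|w_k|^2=\alpha_k$ on all edges and at most $N\min\{n,m,q\}+1$ children per node.
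\item For every maximizer $\tau$, the optimal control is $u_0^*(x_0)=\hat u(x_0,\tau)$. Every path of $\tau$ with positive probability is a worst-case disturbance for the optimal policy.
\item If $\Phi(x_0,\tau)\ge(1-\eta)V^*$ with $\eta\ge0$, then $\mathcal V_0(x_0,\hat u(x_0,\tau))\le(1+\sqrt\eta)^2V^*$.
\item For each integer $s\ge1$, some tree with $s$ equally likely children per node has $\Phi\ge(1-1/s)V^*$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch.} Completing squares identifies $\Phi$ as the least expected cost against the tree. Subgradients of the value functions supply a tree that attains $V^*$. Linear programming prunes it, and independent sampling gives item~4. Section~\ref{sec:proofs} has the details.

\subsection{Policy and Implementation}

Algorithm~\ref{alg} applies Proposition~\ref{prop:exact} over a shrinking horizon. To treat long horizons we use a number $\kappa\ge1$ such that
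\begin{equation}\label{eq:kappa}
P_k\preceq\kappa Q,\qquad k=0,\dots,N-1 .
\end{equation}
Under Assumptions 1 and 4, one $\kappa$ serves all horizons, because the cost of a fixed stabilizing gain bounds every $P_k$.

\begin{algorithm}[h]
\caption{State feedback with relative accuracy $\eps$}\label{alg}
\begin{algorithmic}[1]
\State Set $\eta=(\eps/(4N))^2$
\For{$k=0,\dots,N-1$}
\State Measure $x_k$
\State Find a tree for stages $k,\dots,N-1$ with $\Phi\ge(1-\eta)V_k(x_k)$
\State Apply $u_k=K_kx_k+F_k\,\E\ww$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Evaluation of the solution]\label{prop:alg}
Let $0<\eps\le1/2$. For every $x_0$, an $\eps$-estimate and the controls of an $\eps$-optimal policy along any trajectory can be computed deterministically within the following bounds.
\begin{enumerate}
\item If $N$ and $\min\{n,m,q\}$ are fixed: time polynomial in $\log(1/\eps)$ and the bit size of the data and measured states.
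\item For arbitrary data: $\exp\bigl((N/\eps)^{O(N)}\bigr)\,\bar n^3$ operations.
\item If \eqref{eq:kappa} holds: $\exp\exp\bigl((\kappa/\eps)^{O(1)}\bigr)\,N\bar n^3$ operations.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch.} In item~1 the exact tree has bounded size, so line~4 is a problem with a fixed number of quadratic constraints. In item~2 we optimize over the uniform tree, using a list of candidates whose length does not depend on $\bar n$. In item~3 we cut the horizon into short intervals and run Algorithm~\ref{alg} on each. The full argument is in Section~\ref{sec:proofs}.

\begin{remark}[Relation to LQR]
The optimal control is the LQR control plus a feedforward of the mean worst-case disturbance. All nonlinearity in the state enters through that mean. The policy in item~3 also stores the state measured at the most recent cut.
\end{remark}

\section{Steady-state StDAR}\label{sec:ss}

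Let $\alpha_k=\alpha$ for all $k$. Under Assumptions 1 and 4, let $P$ be the stabilizing solution of the LQR algebraic Riccati equation, and choose $\kappa$ with $P\preceq\kappa Q$. Write $a_T$ for the optimal cost with horizon $T$, initial state $0$, and terminal weight $P$.

\begin{proposition}[Average cost]\label{prop:ss}
Under Assumptions 1 and 4 with a constant stage bound, $V_\infty=\lim_{N\to\infty}V^*(x_0)/N$ exists, is finite, and is independent of $x_0$ and $P_f$. For every $T\ge1$,
\[
\bigl(1-4\sqrt{\kappa^3/T}\bigr)V_\infty\le a_T/T\le V_\infty .
\]
\end{proposition}

\begin{proof}
If $P_f=P$, then $P_k=P$ for all $k$. By Lemma~\ref{lem:split} in the appendix, $a_T$ is superadditive, hence nondecreasing, and
$(1-4\sqrt{\kappa^3/T})a_N\le(N/T+2)a_T$.
Fekete's lemma gives $a_N/N\to V_\infty:=\sup_Ta_T/T$. The preceding inequality then gives finiteness and the stated bounds.

For general $x_0$ and $P_f$, standard LQR theory gives $P_k\to P$ as $N-k\to\infty$. The value of a $T$-stage problem is continuous in its terminal weight. The sum $U$ in item~2 of Lemma~\ref{lem:split} therefore satisfies $U/N\to a_T/T$. Apply that lemma with a constant in \eqref{eq:kappa} that serves all horizons, and let $T\to\infty$.
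\end{proof}

Given $P$, Propositions~\ref{prop:alg} and~\ref{prop:ss} determine $V_\infty$ within a factor $1+\eps$ in $\exp\exp((\kappa/\eps)^{O(1)})\,\bar n^3$ operations. This concerns the game itself. We do not address the turnpike question of \cite{MR}, which concerns the multipliers.

\section{Computational Complexity}\label{sec:lower}

We use the exponential time hypothesis (ETH) \cite{IP} through its consequence that 3SAT with $v$ variables cannot be decided in time $2^{o(v)}$.

\begin{proposition}[Lower bounds]\label{prop:hard}
There is an absolute constant $c>0$ such that the following hold for rational instances satisfying Assumptions 1--4 and $\alpha_k=1$.
\begin{enumerate}
\item If $N$ is part of the input and $\eps$ is given in binary, computing an $\eps$-estimate is PSPACE-hard, even for $q=1$ and $m=2$.
\item For each fixed $N\ge14$, it is NP-hard even when $1/\eps$ is given in unary.
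\item Under ETH, for no fixed $N\ge14$ can it be done in time $\exp((1/\eps)^{cN})$ times a polynomial in the size of the data.
\item Under ETH, it cannot be done in time $\exp\exp((\kappa/\eps)^c)$ times a polynomial in $N$ and the size of the data, where $\kappa$ satisfies \eqref{eq:kappa}.
\end{enumerate}
Items 2--4 also hold for computing only the first control of an $\eps$-optimal policy.
\end{proposition}

\noindent\textbf{Proof sketch.} A controller can profit from a predictable disturbance, so suitable weights force the disturbance to randomize. Seven stages suffice to make it select one of $s$ blocks of a vector uniformly at random. Repeating this $d$ times tests that all $s^d$ coordinates have nearly the same magnitude, which encodes a maximum cut problem. The errors of the $d$ selections add rather than multiply. Section~\ref{sec:proofs} gives the reductions.

\medskip
Items 1 and 2 show that neither restriction in item~1 of Proposition~\ref{prop:alg} can be dropped unless $\mathrm P=\mathrm{NP}$. For fixed $N\ge14$ and $\eps\le1/N$, the upper and lower bounds on the dimension-free factor both have the form $\exp((1/\eps)^{\Theta(N)})$, the lower one under ETH. Remark~\ref{rem:bits} relates the two ways of counting work.

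\section{Summary}\label{sec:sum}

The optimal cost of the StDAR is the maximum of an explicit function over finite scenario trees, and the optimal control is read from the mean of a maximizing tree. The multiplier program gives an upper bound that can be strict. It is exact for plants with enough identical axes.

The solution can be evaluated to high accuracy in polynomial time when the horizon and one dimension are fixed. At fixed relative accuracy and condition number, the work has the order $N\bar n^3$ of an LQR recursion. The factor in front is doubly exponential, and under ETH it must be. We have not determined the best constants in the exponents or the shortest horizon at which hardness begins.

\section{Appendix}

We first quote three published results, then prove four lemmas.

\begin{theorem}[Minimax theorem \cite{Sion}]\label{th:sion}
Let $X$ be compact and convex, and let $Y$ be convex. If $f$ is continuous and concave in $x$, and continuous and convex in $y$, then $\max_X\inf_Yf=\inf_Y\max_Xf$.
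\end{theorem}

\begin{theorem}[Few quadratic constraints \cite{Bie}, based on \cite{Bar}]\label{th:bie}
Consider maximizing a quadratic function subject to a fixed number of quadratic inequalities, one of them strictly convex. Suppose the problem is feasible. In time polynomial in the size of the data and $\log(1/\delta)$, one can find a point that violates each inequality by at most $\delta$ and whose objective is at least the optimum minus $\delta$.
\end{theorem}

\begin{theorem}[Maximum cut \cite{BK}]\label{th:cut}
There are a rational $g\in(0,1)$ and a polynomial time map from 3SAT formulas to 3-regular graphs and rational thresholds $b$ with the following property. If the graph has $M_0$ vertices, then $0\le b\le3M_0/2$. Its maximum cut is at least $b+gM_0$ if the formula is satisfiable, and at most $b-gM_0$ otherwise.
\end{theorem}

\begin{lemma}[Completion of squares]\label{lem:sq}
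Every trajectory satisfies
\begin{equation}\label{eq:sq}
V=J(x_0,\ww)+\sum_k|u_k-K_kx_k-F_k\ww|^2_{S_k}.
\end{equation}
If $\ww$ is drawn from a tree $\tau$ and $u_k$ depends only on the node at depth $k$, then
\begin{equation}\label{eq:Esq}
\E V=\Phi(x_0,\tau)+\sum_k\E\,|u_k-K_kx_k-F_k\E_k\ww|^2_{S_k}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\ww$. By backward induction the optimal cost-to-go is $J_k(x)=|x|_{P_k}^2+2h_k'x+\text{const}$, with $h_N=0$ and $h_k=A_k'(P_{k+1}Gw_k+h_{k+1})$. The minimizing control is $K_kx-S_k^{-1}B'(P_{k+1}Gw_k+h_{k+1})=K_kx+F_k\ww$. Hence
\[
\ell(x,u)+J_{k+1}(Ax+Bu+Gw_k)=J_k(x)+|u-K_kx-F_k\ww|^2_{S_k},
\]
and summing gives \eqref{eq:sq}. On a tree, $u_k-K_kx_k$ is known at depth $k$. Splitting $F_k\ww$ into its conditional mean and a remainder gives \eqref{eq:Esq}.
\end{proof}

The next lemma approximates the possibly nonconvex image of a ball under a quadratic map.

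\begin{lemma}[Candidate list]\label{lem:net}
Let $H_1,\dots,H_p$ be symmetric of order $D$ with $|H_i|\le1$, and let $0<\delta\le1$. Put $E=\exp((2p/\delta)^{O(1)})$. In $ED^3$ operations one can list at most $E$ vectors such that, for every $|z|\le1$, some listed $y$ satisfies $|y'H_iy-z'H_iz|\le\delta$ for all $i$.
\end{lemma}

\begin{proof}
Let $\theta=\delta/4$ and $r=\lceil19p/\theta^2\rceil$. Append $r$ zero rows and columns to each $H_i$. The added coordinates are deleted at the end, which changes no quadratic value.

Write $H(c)=\sum_ic_iH_i$. Let $\mathcal G$ consist of the points of $(\theta/p)\mathbb Z^p$ in the unit $\ell_1$ ball. It has at most $(3p/\theta)^p$ points and is $\theta$-dense in that ball for the $\ell_1$ norm. For each $c\in\mathcal G$, compute orthonormal eigenvectors for the $r$ largest eigenvalues $\sigma_1\ge\dots\ge\sigma_r\ge0$ of $H(c)$. Let $X_c$ be $1/r$ times the projector onto their span. Collect all these eigenvectors in $\mathcal E$.

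A \emph{move} replaces $y$ by $y\pm v/r$, where $v\in\mathcal E\cup\{H_1y/2,\dots,H_py/2\}$. List every point reachable from $0$ in at most $2r^2$ moves. There are at most $(2r|\mathcal G|+2p+1)^{2r^2}$ of them, which gives the bounds on length and work. Now fix $|z|\le1$.

\emph{First step: descent.} Start at $y=0$. While some allowed $v$ has $|v'(z-y)|>1/r$, move along it toward $z$. Inductively $|z-y|\le1$, so $|y|\le2$ and $|v|\le1$. Each move thus reduces $|z-y|^2$ by more than $1/r^2$. After at most $r^2$ moves, $e=z-y$ satisfies
\begin{equation}\label{eq:res}
|e|\le1,\qquad |v'e|\le1/r\quad(v\in\mathcal E),\qquad |z'H_iz-y'H_iy-e'H_ie|\le4/r .
\end{equation}

\emph{Second step: replacing $e$ by a covariance.} For $c\in\mathcal G$, expansion in eigenvectors and \eqref{eq:res} give
\[
e'H(c)e\le1/r+\sigma_r\le1/r+\tr H(c)X_c .
\]
For any $c$ in the $\ell_1$ ball, a nearest $\tilde c\in\mathcal G$ therefore has $e'H(c)e-\tr H(c)X_{\tilde c}\le1/r+2\theta$. Theorem~\ref{th:sion} provides one convex combination $X$ of the $X_c$ that works for all $c$. Equivalently,
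\begin{equation}\label{eq:X}
|e'H_ie-\tr H_iX|\le1/r+2\theta\qquad\text{for all }i .
\end{equation}

\emph{Third step: sampling.} We have $X\preceq I/r$ and $\tr X=1$. Also $X=\E vv'$ for a symmetrically distributed $v\in\pm\mathcal E$. Take $r^2$ independent copies $v_t$, and put $h=r^{-1}\sum_tv_t$. Then $y+h$ is listed, and
\begin{multline*}
(y+h)'H_i(y+h)-y'H_iy-\tr H_iX\\
=2y'H_ih+\frac1{r^2}\sum_t(v_t'H_iv_t-\tr H_iX)+\frac2{r^2}\sum_{t<j}v_t'H_iv_j .
\end{multline*}
The three terms on the right are orthogonal in $L^2$ by sign symmetry. Their second moments are at most $4y'H_iXH_iy\le16/r$, $1/r^2$, and $2\tr(H_iXH_iX)\le2/r$. Summed over $i$, these total at most $19p/r\le\theta^2$. For some outcome, all $p$ left sides thus have magnitude at most $\theta$. Together with \eqref{eq:res} and \eqref{eq:X}, the error is at most $5/r+3\theta\le\delta$.
\end{proof}

For the next lemma, partition the stages into intervals $I=\{t,\dots,\bar t-1\}$. The \emph{subproblem} on $I$ is the StDAR with terminal weight $P_{\bar t}$ and initial state $0$, or $x_0$ if $t=0$. Let $V_I^*$ be its optimal cost. Put $U=\sum_IV_I^*$ and $\beta_j=\alpha_j|G'P_{j+1}G|$.

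\begin{lemma}[Splitting the horizon]\label{lem:split}\leavevmode
\begin{enumerate}
\item Every partition has $U\le V^*$. In particular, $|x_0|^2_{P_0}+\sum_j\beta_j\le V^*$.
\item Let \eqref{eq:kappa} hold and let $T\ge1$ be an integer. In $O(N\bar n^3+T)$ operations one can find a residue class modulo $T$ with the following property. If the horizon is cut at that class, then $\delta$-optimal policies for the subproblems, $\delta\ge0$, combine into a policy whose worst-case cost $\bar V$ satisfies
\[
\bigl(1-4\sqrt{\kappa^3/T}\bigr)\bar V\le(1+\delta)U .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $I$, let $\hat x^I_{k+1}=A_k\hat x^I_k$, with $\hat x^I_t=x_t$ if $t>0$ and $\hat x^I_0=0$ if $t=0$. Then $\tilde x_k=x_k-\hat x^I_k$ and $\tilde u_k=u_k-K_k\hat x^I_k$ form a trajectory of the subproblem. Call its cost $V_I$. The identities $RK_k+B'P_{k+1}A_k=0$ and $P_k=Q+A_k'P_{k+1}A$ give
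\[
\hat x'Q\tilde x+(K_k\hat x)'R\tilde u+(A_k\hat x)'P_{k+1}(A\tilde x+B\tilde u)=\hat x'P_k\tilde x .
\]
One of $\hat x^I_t$ and $\tilde x_t$ is zero. Expanding and telescoping therefore yields
\[
\sum_{k\in I}\ell(x_k,u_k)+|x_{\bar t}|^2_{P_{\bar t}}=|\hat x^I_t|^2_{P_t}+V_I+2Z_I,\qquad Z_I=\sum_{j\in I}(\hat x^I_{j+1})'P_{j+1}Gw_j .
\]
The terms at the cuts cancel on summation, so
\begin{equation}\label{eq:split}
V=\sum_IV_I+2\sum_IZ_I .
\end{equation}

For item~1, draw the disturbances independently on the intervals from maximizing trees. These exist by Proposition~\ref{prop:exact}, whose proof does not use this lemma. When $t>0$, multiply the tree by an independent fair sign. Both signs give maximizers, since the initial state is zero. For any policy, $\E Z_I=0$. Conditioning on the sign and on earlier intervals gives $\E V_I\ge V_I^*$ by \eqref{eq:Esq}. Hence $U\le V^*$. For $I=\{j\}$ with initial state $x$, averaging over $\pm w$ shows $V_I^*\ge|x|^2_{P_j}+\beta_j$, which gives the second claim.

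For item~2, let $\rho=\sqrt{1-1/\kappa}$. Then $|A_kx|_{P_{k+1}}\le\rho|x|_{P_k}$ and $1-\rho\ge1/(2\kappa)$. Put $b_t=\sum_{j\ge t}\rho^{j-t}\sqrt{\beta_j}$, which a backward recursion computes. We have $|Z_I|\le|x_t|_{P_t}b_t$ for $t>0$, and $Z_I=0$ for $t=0$. Young's convolution inequality and item~1 give $\sum_tb_t^2\le4\kappa^2V^*$.

Choose the class that minimizes the sum of $b_t^2$ over its cuts $0<t<N$. That sum is at most $4\kappa^2V^*/T$. Generate $\tilde u$ by the subproblem policies. Since $\sum_{t<N}|x_t|^2_{P_t}\le\kappa V$, equation \eqref{eq:split} and the Cauchy--Schwarz inequality give
\[
V\le(1+\delta)U+4\sqrt{\kappa^3/T}\,\sqrt{VV^*}.
\]
This makes $\bar V$ finite. Take the supremum over $\ww$ and use $V^*\le\bar V$.
\end{proof}

For the last lemma, write $\xi=(1,\ww)$. Take a rational symmetric matrix $C$ and rational matrices $L_0,\dots,L_{N-1}$ with $m_0$ rows. On trees whose edges carry unit vectors, define
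\begin{equation}\label{eq:Psi}
\Psi(\tau)=\E\,\xi'C\xi-\sum_k\E\,|L_k\E_k\xi|^2 .
\end{equation}

\begin{lemma}[Encoding]\label{lem:enc}
The function $\Psi$ has a maximizer $\tau^*$. Let $\gamma\ge1+|C|+4\sum_k|L_k|^2$ and $0<\delta\le1$ be rational, and put $Z=\gamma(N+1)+\Psi(\tau^*)$. In polynomial time one can construct a StDAR with horizon $N$, $\alpha_k=1$, $q$ disturbances, and $m_0+q$ controls $(u,\tilde u)$ such that:
\begin{enumerate}
\item Assumptions 1--4 hold, and \eqref{eq:kappa} holds with $\kappa=5N\gamma$;
\item $Z/(1+\delta)\le V^*\le Z\le2\gamma(N+1)$;
\item every $\delta$-optimal policy has $|u_0+L_0\E\xi|^2\le3\delta Z$, with $\E$ taken in $\tau^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
First omit $\tilde u$. Let the state consist of three shift registers. Two have $N$ cells, start at zero, and receive $u_k$ and $w_k$. The third has $N+1$ scalar cells, receives zeros, and starts with a single $1$ in its first cell. Then $A$ is nilpotent, $|A|\le1$, and $x_N$ consists of $\xi$, $\uu$, and $N$ zeros.

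Take $Q=I/(2N)$ and $R=I/(2N)$. The total stage cost is a diagonal form in $(\xi,\uu)$ with coefficients in $[0,1/2]$. Define $P_f$ as the identity on the $N$ zero coordinates, and on $(\xi,\uu)$ by subtracting that diagonal form from
\begin{equation}\label{eq:enc}
\gamma|\xi|^2+\xi'C\xi+\sum_k\bigl(|u_k|^2+2u_k'L_k\xi\bigr).
\end{equation}
Thus \eqref{eq:enc} is the total cost. The inequality $2|u_k'L_k\xi|\le|u_k|^2/4+4|L_k\xi|^2$ shows that $I/4\preceq P_f\preceq2\gamma I$.

On a tree of unit vectors, the expectation of \eqref{eq:enc} is
\[
\gamma(N+1)+\Psi(\tau)+\sum_k\E\,|u_k+L_k\E_k\xi|^2 .
\]
Minimizing over node-dependent controls gives $\Phi=\gamma(N+1)+\Psi$. By Proposition~\ref{prop:exact}, $\tau^*$ exists and this game has value $Z\le2\gamma(N+1)$. Moreover, every policy has worst-case cost at least $Z+|u_0+L_0\E\xi|^2$.

Now add a control $\tilde u$ that enters through $G$ and has weight $(2\gamma/\delta)I$. Assumptions 1--4 hold. The zero control shows $P_k\preceq(1/2+2\gamma)I\preceq5N\gamma Q$. The choice $\tilde u=0$ shows $V^*\le Z$. By \eqref{eq:cheap} with $\Gamma=2\gamma$, deleting $\tilde u$ from a policy increases its cost on each $\ww$ by a factor of at most $1+\delta$. This gives item~2. It also turns a $\delta$-optimal policy into a policy for the first game with worst-case cost at most $(1+\delta)^2Z\le(1+3\delta)Z$, which gives item~3.
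\end{proof}

\subsection{Proofs of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:axes}]
Let $\phi_k(\lambda,x)=|x|^2_{\Pi_k}+\sum_{j\ge k}\alpha_j\lambda_j$. The proof of \cite[Proposition 7]{MR} shows that the multiplier domains are convex and that $\phi_k$ is continuous and convex in $\lambda$. Those arguments do not use the interchange in Step 2a. We prove $V_k=\inf_\lambda\phi_k$ by backward induction, the case $k=N$ being immediate.

Regard states and disturbances as matrices with $d$ columns, and let $G_0$ be the single-axis disturbance matrix. Let $Y$ represent $Ax+Bu$ and let $W$ represent $w$. The recursion preserves the Kronecker structure. Hence $\phi_{k+1}(\lambda,Y+G_0W)$ is an affine function of the Gram matrix of the $n_0+q_0$ rows of $Y$ and $W$.

As $W$ ranges over the sphere, this Gram matrix ranges over all positive semidefinite matrices with leading block $YY'$ and trailing block of trace $\alpha_k$. Indeed, any such matrix is the Gram matrix of vectors in $\R^d$, because $d\ge n_0+q_0$. An orthogonal map carries the first $n_0$ of these vectors to the rows of $Y$. This set of matrices is compact and convex, so Theorem~\ref{th:sion} interchanges $\max_W$ and $\inf_\lambda$.

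For fixed later multipliers, strong duality for one ball constraint \cite[Appendix B]{BV} gives, with $y=Ax+Bu$,
\[
\max_{|w|^2=\alpha_k}\phi_{k+1}(\lambda,y+Gw)=\inf_{\lambda_k}\sup_w\bigl[\phi_{k+1}(\lambda,y+Gw)+\lambda_k(\alpha_k-|w|^2)\bigr],
\]
where $\lambda_k\ge|G'\Pi_{k+1}G|$. Add $\ell(x,u)$, minimize over $u$, and use \eqref{eq:Pi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
By \eqref{eq:Esq}, $\Phi$ is the least expected cost over node-dependent controls. Every policy defines such controls, so for all $u$ and $\tau$,
\begin{equation}\label{eq:growth}
\mathcal V_0(x_0,u)\ge\Phi(x_0,\tau)+|u-\hat u(x_0,\tau)|^2_{S_0}.
\end{equation}
In particular, $\Phi\le V^*$.

\textbf{First step: attainment.} We prove the following claim by backward induction. For every $x$ and $g\in\partial V_k(x)$, there is a tree on stages $k,\dots,N-1$, with vectors on the spheres, whose least expected cost from any state $y$ is at least $V_k(x)+g'(y-x)$. For $k=N$ this is convexity.

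For $k<N$, let $W(z)=\max_{|w|^2=\alpha_k}V_{k+1}(z+Gw)$, $u^*=u_k^*(x)$, and $z^*=Ax+Bu^*$. Since $\mathcal V_k(y,u)\ge V_k(y)$, we have $(g,0)\in\partial\mathcal V_k(x,u^*)$. Hence
\[
(g,0)=\nabla\ell(x,u^*)+(A'h,B'h)\qquad\text{for some }h\in\partial W(z^*).
\]
The subdifferential of a maximum of finite convex functions, continuously indexed by a compact set, is the convex hull of the subdifferentials of the active functions \cite[Theorem D.4.4.2]{HUL}. Thus $h=\sum_ip_ih_i$ is a finite convex combination, with $h_i\in\partial V_{k+1}(z^*+Gw^i)$ for maximizers $w^i$.

Give the root edges $w^i$ with probabilities $p_i$, and attach the trees supplied by the induction hypothesis. From state $y$ with first control $u$, the expected cost is at least
\[
\ell(y,u)+W(z^*)+h'(Ay+Bu-z^*)\ge V_k(x)+g'(y-x),
\]
by convexity of $\ell$. This proves the claim. Taking $k=0$ and $y=x=x_0$ gives a tree with $\Phi=V^*$.

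\textbf{Second step: pruning.} Stack the $F_k$ into one matrix $F$. Each $F_k$ has rank at most $\min\{n,m\}$ and $F$ has $Nq$ columns, so $\operatorname{rank}F\le N\min\{n,m,q\}$. At one node, vary the transition probabilities while keeping the conditional mean of $F\ww$ at that node fixed. The conditional mean of $F\ww$ is then unchanged at every node, so \eqref{eq:Phi} is affine in these probabilities. They range over a polytope defined by nonnegativity and at most $\operatorname{rank}F+1$ independent equations. A maximizing vertex has at most that many nonzero entries. Doing this from the root downward proves item~1.

\textbf{Third step: the control.} If $\Phi\ge(1-\eta)V^*$, then \eqref{eq:growth} gives $|u_0^*-\hat u|^2_{S_0}\le\eta V^*$. For a maximizer this says $u_0^*=\hat u$. The optimal policy then has $V\le V^*$ on every path and $\E V\ge V^*$, which completes item~2.

For item~3, record the quantities $u_k-K_kx_k$, $k\ge1$, of the optimal policy as functions of past disturbances. Define a new policy by keeping these functions and replacing $u_0^*$ by $\hat u$. Only the term $k=0$ of the sum in \eqref{eq:sq} changes. By the triangle inequality, $\sqrt V$ increases by at most $|u_0^*-\hat u|_{S_0}\le\sqrt{\eta V^*}$ on every $\ww$.

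\textbf{Fourth step: uniform trees.} In any tree, let $\ww^{(k)}$ follow the path of $\ww$ to depth $k$ and then continue independently. Then
\begin{equation}\label{eq:pair}
\Phi=\E J(x_0,\ww)+\frac12\sum_k\E\,|F_k(\ww-\ww^{(k)})|^2_{S_k}.
\end{equation}
Build a random uniform tree from a maximizer $\tau^*$. Copy its root, and give each copied node $s$ children drawn independently with the transition probabilities of $\tau^*$. Averaged over this construction, one path has the same law as in $\tau^*$. The two paths in term $k$ of \eqref{eq:pair} take different children at depth $k$ with probability $1-1/s$. Given that event, and again averaged over the construction, they have the same joint law as in $\tau^*$. All terms are nonnegative, so the average of $\Phi$ is at least $(1-1/s)V^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
By item~3 of Proposition~\ref{prop:exact}, Algorithm~\ref{alg} ensures $\mathcal V_k(x_k,u_k)\le(1+\sqrt\eta)^2V_k(x_k)$. Backward induction bounds its worst-case cost by
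\[
(1+\sqrt\eta)^{2N}V^*\le e^{\eps/2}V^*\le(1+\eps)V^* .
\]
The value of $\Phi$ at stage $0$ is an $\eps$-estimate. For items 1 and 2 it remains to carry out line~4, and we may take $k=0$.

\textbf{Item 1.} Use the complete tree with $N\min\{n,m,q\}+1$ children per node, treating both probabilities and edge vectors as unknowns. By \eqref{eq:pair}, $\Phi$ is a fixed polynomial in the probabilities and in a fixed number of quadratic functions of the edge vectors. Introduce one scalar variable for each of these functions and each partial product. We obtain a quadratic program with a fixed number of constraints and optimal value $V^*$.

Let $\mathsf b$ denote a sufficiently large polynomial in the size of the data. All feasible points lie in a ball of radius $2^{\mathsf b}$, which we add as a constraint. Apply Theorem~\ref{th:bie}, then move the edge vectors into their balls and the probabilities into their simplices. The polynomials involved have fixed degree and Lipschitz constants $2^{O(\mathsf b)}$ on that ball. The resulting tree thus has $\Phi\ge V^*-2^{O(\mathsf b)}\delta$.

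The lower bound $|x_0|^2_{P_0}+\sum_j\beta_j$ of Lemma~\ref{lem:split} is either zero or at least $2^{-\mathsf b}$. If it is zero, LQR has zero cost and every tree is optimal. Otherwise $\delta=2^{-O(\mathsf b)}\eta$ suffices.

\textbf{Item 2.} Use the uniform tree with $s=\lceil3/\eta\rceil$, which has $\nu\le2s^N$ nodes. Collect a scalar $\sigma$ and the normalized edge vectors $w_k/\sqrt{\alpha_k}$ into a vector $z$ with $\nu$ blocks. Then $\Phi(\sigma x_0,\tau)=z'Cz$ with $C\succeq0$. By \eqref{eq:pair}, forming $C$ takes $\nu^{O(1)}\bar n^3$ operations.

Let $z^*$ maximize this form over the product of $\nu$ unit balls, with value $\Omega$. Proposition~\ref{prop:exact} gives $\Omega\ge(1-1/s)V^*$. Also $\Omega\ge|C|$, since every unit vector is feasible. If $C=0$, any tree will do. Otherwise apply Lemma~\ref{lem:net} to $C/|C|$ and the $\nu$ block projectors, with $\delta=1/(s\nu)$. For the target $z^*/\sqrt\nu$, it lists a vector $y$ such that $\sqrt\nu\,y$ has squared block norms at most $1+1/s$ and value at least $(1-1/s)\Omega$.

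Divide each nonzero listed vector by its largest block norm and keep the best. Its value is at least $(1-1/s)^2\Omega\ge(1-\eta)V^*$. By convexity, $\sigma$ can be moved to $1$ or $-1$ without loss. Negating $z$ if necessary gives $\sigma=1$ and hence the required tree. The work is $\exp((s\nu)^{O(1)})\bar n^3$, as claimed.

\textbf{Item 3.} Apply Lemma~\ref{lem:split} with $T=\lceil256\kappa^3/\eps^2\rceil$ and $\delta=\eps/2$, using item~2 on each subproblem. Then
\[
V^*\le\bar V\le\frac{1+\eps/2}{1-\eps/4}\,U\le(1+\eps)V^* .
\]
With $\delta=0$ the lemma gives $(1-\eps/4)V^*\le U\le V^*$. The sum of the subproblem estimates is therefore an $\eps$-estimate. There are at most $N$ subproblems, and each takes $\exp((T/\eps)^{O(T)})\bar n^3$ operations.
\end{proof}

\begin{remark}[Finite precision]\label{rem:bits}
Lemma~\ref{lem:net} does not need accurate individual eigenvectors. Using exact eigenvectors of any symmetric matrix within $\theta$ of $H(c)$, padded afterward, adds only $O(\theta)$ to \eqref{eq:X}. Jacobi's method \cite[Section 8.5]{GVL} approximates such a basis in polynomial time. Each move has Lipschitz constant at most $1+1/(2r)$, so a sequence of moves amplifies each rounding error by at most $e^r$. The matrices $P_k$, $F_k$, and that of $J$ come from linear systems of polynomial size. After the tolerances are tightened by constant factors, items 2 and 3 of Proposition~\ref{prop:alg} therefore hold for time, with $\bar n^3$ replaced by a polynomial in $N$ and the size of the data and measured states.
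\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We impose linear \emph{requirements} on trees of unit vectors. A path requirement has the form $Y\xi=0$, and a mean requirement has the form $Y\E_k\xi=0$. Let $\Delta$ be the sum of the expected squared norms of all their left sides. Any negative multiple of $\Delta$ by a rational square has the form \eqref{eq:Psi}.

\textbf{Item 1.} Deciding a quantified Boolean formula with three literals per clause is PSPACE-complete \cite{StM}. Take such a formula with $v$ variables, and let $q=1$. Use one stage per variable, in quantifier order, with $+1$ meaning true. Require $\E_kw_k=0$ at each universal stage. For each clause, with literal values $l_1,l_2,l_3$, append two stages $w,\tilde w$ and require $l_1+l_2+l_3+w+\tilde w=1$. This can be met if the clause is satisfied. Otherwise its residual has magnitude at least $2$.

If the formula is true, fair universal signs and a winning existential strategy give $\Delta=0$. If it is false, fix a winning universal strategy and any tree. Let $\pi_k$ be the probability that the universal variables among the first $k$ follow that strategy. At a universal stage, the conditional probability of following it is at least $(1-|\E_kw_k|)/2$. Hence $\pi_{k+1}\ge(\pi_k-\sqrt\Delta)/2$, and so $\pi_v\ge2^{-v}-\sqrt\Delta$. Following the strategy throughout falsifies a clause, so $\Delta\ge4\pi_v$. These inequalities force $\Delta\ge4^{-v-1}$.

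Apply Lemma~\ref{lem:enc} to $\Psi=-\Delta$, with $m_0=1$ and $\delta=\eps=4^{-v-3}/(\gamma(N+1))$. An $\eps$-estimate is within $2\delta Z\le4^{-v-2}$ of $Z$ and decides the formula.

\textbf{Items 2--4, first step: the graph.} Take the graph of Theorem~\ref{th:cut}. Let $d\ge1$ and a perfect square $s\ge4$ satisfy $M_0\le s^d\le4M_0$. Add isolated vertices to reach $s^d$ vertices. The Laplacian $\mathcal L$ satisfies $0\preceq\mathcal L\preceq6I$. For $0\le i\le d$, define the cube
\[
\mathcal C_i=\{f\in\R^{s^{d-i}}:\ \max_j|f_j|\le s^{-(d-i)/2}\},
\]
whose vertices are unit vectors. Let $\mu=\max_{f\in\mathcal C_0}f'\mathcal Lf$ and $\theta=4b/s^d\in[0,6]$. By convexity, $\mu$ is $4/s^d$ times the maximum cut. Thus $\mu\ge\theta+g$ in the satisfiable case and $\mu\le\theta-g$ otherwise. Below, $\mathcal P$ denotes a quantity bounded by a fixed power of $sd$. It may change between occurrences.

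\textbf{Second step: selecting one block.} Take $q=s^{d+1}+s+2$. Level $i\in\{0,\dots,d\}$ occupies stages $7i,\dots,7i+6$. Write twice the leading coordinates of $w_{7i}$ as
\[
\zeta^i=(a^i_j,y^i_j)_{j=1}^s,\qquad a^i_j\in\R,\quad y^i_j\in\R^{s^{d-i}},\qquad|\zeta^i|\le2 .
\]
Drop the superscript for now. Call $\zeta$ \emph{pure}, with index $j$ and vector $y_j$, if $a_j=1$, $|y_j|=1$, and all other blocks vanish. Put $\pi_j=(a_j^2+|y_j|^2)/2$ and $t=\sum_jja_j$. Pure vectors satisfy
\begin{equation}\label{eq:pure}
\sum_ja_j=1,\qquad\sum_j\pi_j=1,\qquad\sum_jj\pi_j=t,\qquad\sum_jj^2\pi_j=t^2 .
\end{equation}
Conversely, suppose these hold with errors at most $\varrho\le1$. Then $\sum_j(j-t)^2\pi_j\le(1+|t|)^2\varrho\le\mathcal P\varrho$. Every index other than one nearest to $t$ has $|j-t|\ge1/2$, so those blocks have total norm at most $\mathcal P\sqrt\varrho$. For the remaining index, the first two equations put $a_j$ and $|y_j|$ within $\mathcal P\sqrt\varrho$ of $1$. Thus $\zeta$ is within $\mathcal P\sqrt\varrho$ of a pure vector. This is trivially true for $\varrho>1$ as well.

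The first equation in \eqref{eq:pure} is a path requirement. After division by a factor $\mathcal P$, each of the other three reads $\bar\zeta'H\bar\zeta=0$, with $\bar\zeta=(1,\zeta)$ and a rational symmetric $H$, $|H|\le1$. Assign it two of the six remaining stages, with vectors $w^+$ and $w^-$. Require that their leading coordinates equal $(I+H)\bar\zeta/5$ and $(I-H)\bar\zeta/5$, and that their remaining coordinates agree. Note that
\[
|(I+H)\bar\zeta|^2-|(I-H)\bar\zeta|^2=4\bar\zeta'H\bar\zeta,\qquad|(I\pm H)\bar\zeta|/5<1 .
\]
If the equation holds, unit vectors can therefore meet these requirements. Conversely, since $|w^+|=|w^-|=1$, the error in the equation is at most $\mathcal P$ times the norm of their residuals. Consequently, in any tree, a nearest pure vector $\hat\zeta^i$ satisfies
\begin{equation}\label{eq:round}
\E\,|\zeta^i-\hat\zeta^i|^2\le\mathcal P\sqrt\Delta .
\end{equation}

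\textbf{Third step: linking the levels.} Let $a^i$ and $y^i$ stack the blocks $a^i_j$ and $y^i_j$. For $1\le i\le d$, impose the mean requirements
\begin{equation}\label{eq:mean}
\E_{7i}\,a^i=\mathbf1/s,\qquad\sqrt s\;\E_{7i}\,y^i=\sum_jy^{i-1}_j .
\end{equation}
With an integer $W\ge6$ to be chosen, define
\[
\Psi=\E\bigl[(y^0_1)'\mathcal Ly^0_1-\theta a^0_1\bigr]-\bigl(\tfrac g2\,\E a^0_1\bigr)^2-W^2\Delta .
\]
This has the form \eqref{eq:Psi}, where $L_0\xi$ is $(g/2)a_1^0$ padded with zeros.

Any pure $\zeta^0$ whose vector is a vertex of $\mathcal C_0$ extends to a tree with $\Delta=0$. At each later level, choose the index $j$ uniformly, and take as vector $\sqrt s$ times the $j$th block of the preceding vector. Starting with index $2$ shows $\max\Psi\ge0$. In the satisfiable case, starting with index $1$ shows $\max\Psi\ge g-g^2/4\ge3g/4$.

\textbf{Fourth step: analysis of a maximizer.} The bracket in $\Psi$ is at most $36$, so a maximizer has $\Delta\le36/W^2\le1$. Let $\omega$ denote a quantity of size $\mathcal P\Delta^{1/4}$, with $\mathcal P$ independent of $W$. Let $j_i$ and $f_i$ be the index and vector of $\hat\zeta^i$. Put $D_i=(\E\dist(f_i,\mathcal C_i)^2)^{1/2}$. Then $D_d=0$.

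At a node of depth $7i$, $i\ge1$, let $p_j$ be the conditional probability that $j_i=j$. Let $m_j$ be the conditional mean of $f_i$ given also that event, or zero if $p_j=0$. By \eqref{eq:round} and \eqref{eq:mean}, both
\[
(p_j-1/s)_j\qquad\text{and}\qquad(\sqrt s\,p_jm_j)_j-f_{i-1}
\]
have $L^2$ norm at most $\omega$. Let $c_j$ be the projection of $m_j$ onto $\mathcal C_i$. Then $(c_j/\sqrt s)_j\in\mathcal C_{i-1}$ and $|m_j|,|c_j|\le1$. Both $|\sqrt s\,p_j-\sqrt{p_j}|$ and $|\sqrt{p_j}-1/\sqrt s|$ are at most $s|p_j-1/s|$. Hence
\[
|\sqrt s\,p_jm_j-c_j/\sqrt s|\le\sqrt{p_j}\,|m_j-c_j|+2s|p_j-1/s| .
\]
Jensen's inequality gives $\sum_jp_j|m_j-c_j|^2\le\E_{7i}\dist(f_i,\mathcal C_i)^2$. Taking $L^2$ norms yields $D_{i-1}\le D_i+\omega$, with the same $\omega$ for all $i$. After absorbing a factor $d$, we have $D_0\le\omega$.

Let $p$ be the probability that $j_0=1$. Since $f_0'\mathcal Lf_0\le\mu+12\dist(f_0,\mathcal C_0)$, inequality \eqref{eq:round} gives
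\[
\max\Psi\le p(\mu-\theta)+\omega,\qquad|\E a^0_1-p|\le\omega .
\]
Choose $W$ as a fixed power of $sd$ so large that $\omega\le g^2/100$ here. In the satisfiable case, $3g/4\le6p+\omega$, so
\[
\max\Psi\ge3g/4,\qquad\E a^0_1\ge g/10 .
\]
In the other case, $0\le\max\Psi\le-gp+\omega$, so
\[
\max\Psi\le g/100,\qquad|\E a^0_1|\le g/50 .
\]

\textbf{Final step: parameters.} There are $O(d)$ vector requirements, each with a matrix of norm at most $\mathcal P$. Lemma~\ref{lem:enc} thus applies with $\gamma\le\mathcal P$, also after adding up to six unused stages. The instance has size polynomial in $M_0$. Both $Z$ and $L_0\E\xi$ separate the two cases by an absolute constant. By items 2 and 3 of that lemma, we can take $\eps=\delta$ with $1/\eps\le\mathcal P$ so that an $\eps$-estimate decides satisfiability, and so does the first control of any $\eps$-optimal policy. Also $\kappa\le\mathcal P$.

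Fix $N\ge14$ and let $d=\lfloor N/7\rfloor-1\ge N/21$. Let $s$ be the least perfect square with $s^d\ge M_0$. For large $M_0$ we have $s^d\le4M_0$ and $s\ge\max\{4,d\}$, so $1/\eps\le s^{c_1}$ for an absolute $c_1$. This proves item~2. A formula with $v$ variables and no repeated clauses gives $M_0\le v^{O(1)}$. For a small absolute $c$, it follows that $(1/\eps)^{cN}\le(4M_0)^{21cc_1}=o(v)$. This proves item~3.

Finally, take $s=4$ and $d=\lceil\log_4M_0\rceil$. Then $\kappa/\eps\le d^{O(1)}$. For a small absolute $c$, we have $\exp((\kappa/\eps)^c)\le e^{\sqrt d}=o(v)$, which proves item~4.
\end{proof}

\end{document}
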